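# Sharp Rates for Low-Rank Compression of ReLU Layers with Low-Rank Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for data-driven low-rank compression assume that the pre-activations of a layer are approximately low rank. We ask what follows if this is known only for the activations, after the ReLU. For approximately rank-$r$ activations, the worst-case mean square error of the best rank-$k$ weight matrix is of order $\min\{1,r/\log k\}$, compared with $O(r/k)$ under the usual assumption. Merging similar neurons attains this rate. Even with bounded pre-activations, no method improves on it by more than a factor $(\log k)^{o(1)}$. Under an additional light tail assumption, a tapered singular value decomposition reaches any fixed root mean square error $\varepsilon$ with rank polynomial in $r$. The optimal degree of this polynomial is $\exp(\varepsilon^{-1+o(1)})$, and the usual truncated decomposition does not attain it.

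## 1. Introduction

Low-rank compression replaces the weight matrix of a trained layer by a product of two thin matrices, fitted so that the layer behaves similarly on calibration data. Its success is often attributed to the tendency of trained networks to produce nearly low-rank features [10, 15]. We determine how far this explanation goes for the layer that produces those features.

### 1.1. Setting and notation

We use the setting of Zhang and Saab [23]. A *layer* consists of inputs $X\in\mathbb R^{d_1\times d}$, stored as rows, and weights $W\in\mathbb R^{d\times d_2}$. A bias corresponds to a column of ones in $X$. The pre-activations are $Y=XW$ and the activations are $Z=\rho(Y)$, where $\rho(x)=\max\{x,0\}$ acts entrywise.

We normalize entrywise quantities by the number of entries:
$$\langle A,B\rangle=\frac1{d_1d_2}\sum_{i,j}A_{ij}B_{ij},\qquad |A|_p=\Big(\frac1{d_1d_2}\sum_{i,j}|A_{ij}|^p\Big)^{1/p}.$$
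The same convention applies to functions on any finite set. Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values divided by $\sqrt{d_1d_2}$, and put $|A|_*=\sum_i s_i(A)$. Then
$$|A|_2^2=\sum_i s_i(A)^2,\qquad |A|_*\le\sqrt{\operatorname{rank}A}\,|A|_2,\qquad |\langle A,B\rangle|\le |A|_*\,s_1(B).$$
The largest absolute entry is $\|A\|_\infty$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants, and $r,k$ are positive integers.

Following [23, Definition 4.1], $A$ is *approximately rank-$r$* if $|A|_*\le\sqrt r\,\|A\|_\infty$. We call $(X,W)$ an *$r$-layer* if $Z$ is approximately rank-$r$ and scaled so that $\|Z\|_\infty=1$. The layer is *bounded* if also $\|Y\|_\infty\le1$. We study the nonlinear reconstruction error
$$\mathcal E(M)=|\rho(XM)-\rho(XW)|_2^2,\qquad \mathcal E_k=\inf_{\operatorname{rank}M\le k}\mathcal E(M).$$

### 1.2. Background and motivation

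If $|A|_*\le\sqrt r$, then
$$\sum_{i>k}s_i(A)^2\le s_k(A)\,|A|_*\le r/k. \tag{1}$$
So if $|Y|_*\le\sqrt r$, truncating the singular value decomposition (SVD) of $Y$ gives $\mathcal E_k\le r/k$.

Zhang and Saab motivate their weak low-rank assumption by the structure of the features, but impose it on the pre-activations of an underlying model. They observe that low-rank features make the pre-activations of the *next* layer approximately low rank. They also note that their nonlinear recovery theorem shows no benefit from taking the ReLU into account. These two observations suggest a question.

> If the activations $\rho(XW)$ are approximately low rank, can $W$ itself be replaced by a matrix of low rank?

Here the nonlinearity matters. The negative part of $Y$ may have large rank, and the ReLU discards it. However, we cannot simply truncate $Z$, because the result need not have the form $XM$.

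### 1.3. Contributions

We prove three results, all independent of the dimensions of the layer.

**Theorem 1.1** (Abridged version of Theorems 3.1 and 3.4). *For $k\ge2$,*
$$\sup_{r\text{-layers}}\mathcal E_k\asymp\min\Big\{1,\frac r{\log k}\Big\}.$$
*As $k\to\infty$, uniformly in $r$,*
$$\sup_{\text{bounded }r\text{-layers}}\mathcal E_k=\min\Big\{1,\frac r{\log k}\Big\}(\log k)^{o(1)}.$$

The answer is therefore yes, at an exponential price. For fixed $r$, the rank needed to guarantee $\mathcal E_k\le\varepsilon^2$ on bounded layers is $\exp(\varepsilon^{-2+o(1)})$, where (1) gave $O(\varepsilon^{-2})$. The upper bound only merges neurons. The main content is that, in the worst case, arbitrary low-rank weights and biases do essentially no better.

Merging is also exponential in $r$. This can be avoided if the truncated SVDs of $Y$ have sub-Gaussian entries with constant $\kappa$. We call such a layer *$\kappa$-light* (Definition 4.1).

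**Theorem 1.2** (Abridged version of Theorem 4.2). *For a bounded $\kappa$-light $r$-layer and $0<\varepsilon\le1/2$, an explicit tapering of the singular values of $XW$ gives $\hat M$ with $\mathcal E(\hat M)\le\varepsilon^2$ and*
$$\operatorname{rank}\hat M\le(2r)^{\exp(C\varepsilon^{-1}\log(\kappa/\varepsilon))}.$$

No decay of the singular values of $XW$ is assumed, so $X\hat M$ may be far from $XW$. Only the activations are preserved. The doubly exponential dependence on $1/\varepsilon$ is necessary.

**Theorem 1.3** (Abridged version of Theorem 4.3). *For small $\varepsilon$ and $r\ge r_0(\varepsilon)$, there is a bounded $(C/\varepsilon)$-light $r$-layer such that $\mathcal E_k\ge\varepsilon^2$ whenever*
$$k\le r^{\exp(c\varepsilon^{-1}/\log(1/\varepsilon))}.$$
*On the same layer, truncating the SVD of $XW$ at any such rank gives mean square error at least $c\varepsilon$.*

On this layer and within this rank budget, tapering has error $O(\varepsilon^2\log^4(1/\varepsilon))$. Minimizing the linear reconstruction error is thus worse by an unbounded factor.

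### 1.4. Limitations

These are worst-case results on the calibration data, and the hard layers are algebraic constructions rather than trained networks. We do not determine the factor $(\log k)^{o(1)}$ in Theorem 1.1 or the logarithmic factors separating Theorems 1.2 and 1.3. We also do not know whether Theorem 1.2 needs the light tail assumption.

### 1.5. Organization

Section 2 reviews earlier work. Section 3 proves Theorem 1.1, and Section 4 treats light tails. An approximation lemma and the proof of Theorem 1.3 are in the appendices.

## 2. Related Work

The objective $\mathcal E(M)$ was used for compression in [24, 14]. Its analogue for worst-case inputs defines the ReLU singular values of Dittmer, King and Maass [6]. The recovery theorems of [23] assume low-rank structure before the ReLU. Sanyal et al. [16] point out that such structure need not survive the ReLU. To our knowledge, the reverse implication has not been studied quantitatively.

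Two neighboring problems have the fast rate $r/k$. Nonlinear matrix decomposition [17, 18] approximates $Z$ by $\rho(L)$ for an arbitrary low-rank $L$, so one may apply (1) to $Z$. Structured pruning [4, 20, 22] keeps some neurons and reconstructs the others linearly *after* the nonlinearity, which changes the weights of the next layer. By [9], some $2k$ columns of $Z$ reconstruct it with squared error at most twice that of its rank-$k$ truncation, hence at most $2r/k$. Theorem 1.1 therefore separates pruning exponentially from low-rank factorization of the same layer.

Neuron merging appears in [19], and Theorem 3.1 combines it with a standard entropy estimate for ellipsoids. Our lower bounds borrow from work on approximation properties of Banach spaces. Comparing normalized traces along a chain of subspaces goes back to Enflo [7]. Bourgain [3] obtained rank lower bounds through Fourier multipliers on the Cantor group; see also [8]. Lafforgue and de la Salle [12] forced bi-invariant multipliers to vary slowly. Those arguments assume a norm bound on a whole space. We control only an average error on bounded inputs, so tests supported on tiny sets are invisible. We overcome this by combining Poincaré inequalities from codes, as in Khot and Naor [11], with the locality of tensor product codes [2].

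The proof of Theorem 4.2 uses the matching loss of [1], the recursion behind Nesterov's accelerated method [13], and widely separated spectral scales as in the spectral regularity lemma [21].

## 3. Guarantees Under a Low Rank Assumption on the Activations

We begin with the upper bound, which places no condition on the negative entries of $Y$.

**Theorem 3.1** (Merging Theorem). *For every $r$-layer and $k\ge2$, there is a matrix $\hat M$ whose columns are copies of at most $k$ columns of $W$, such that*
$$\mathcal E(\hat M)\le\min\{1,\,80r/\log_2k\}.$$

*Proof.* Every matrix of this form has error at most $1$, so assume $k\ge16$. Let $h=\lfloor\frac14\log_2k\rfloor\ge\frac18\log_2k$. By the SVD, column $j$ of $Z$ is $z_j=\sum_ls_lb_l(j)a_l$, where $(a_l)$ and $(b_l)$ are orthonormal for the normalized inner products.

Put $c_j=(s_lb_l(j))_{l\le h}$, and let $\lambda_j$ be the least positive integer with $\lambda_j\ge\|c_j\|_{\ell_1}$. Since $|z_j|_2\le1$, we have $\lambda_j\le\lceil\sqrt h\rceil\le h$. Minkowski's inequality gives
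$$\mathbb E_j\lambda_j^2\le(1+|Z|_*)^2\le4r.$$
Round the coordinates of $c_j$ toward zero to multiples of $\lambda_j/h$, and let $\tilde z_j$ be the corresponding combination of $a_1,\dots,a_h$. By (1),
$$\mathbb E_j|z_j-\tilde z_j|_2^2\le\mathbb E_j\lambda_j^2/h+r/h\le5r/h.$$

Each rounded vector is $\lambda_j/h$ times an integer vector of $\ell_1$-norm at most $h$. Hence $\tilde z_j$ takes at most $h2^h\binom{2h}h\le16^h\le k$ values. Group the columns by this value. In each group, replace all columns of $W$ by one uniformly random member. The expected error is twice the average variance within groups, which is at most $10r/h$. ∎

### 3.1. From multiplier inequalities to hard layers

Both of our lower bounds use the following reduction. Let $V$ be a finite coordinate space over $\mathbb F_2$, with characters $\chi_\xi(v)=(-1)^{\xi\cdot v}$. For $m:V\to\mathbb R$, define
$$T_m\chi_\xi=m(\xi)\chi_\xi,\qquad \delta_m(\xi)=m(0)-m(\xi).$$
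We write $\delta_m(\nu)$ and $\delta_m(\Lambda)$ for averages over a distribution $\nu$ and a set $\Lambda$, and we put $f_-=\rho(-f)$. All distributions below have finite support and rational probabilities.

For any linear operator $T$ on functions, the identity $\mp Tf=T1-2T\frac{1\pm f}2$ gives the pointwise bound
$$|Tf|\le T1+2\Big(T\frac{1+f}2\Big)_-+2\Big(T\frac{1-f}2\Big)_-. \tag{2}$$

**Lemma 3.2** (Reduction). *Let $\nu$ be a distribution on at most $D$ points of $V$, let $\Lambda\subseteq V$ be nonempty, and let $\phi:V\to[0,\beta]$ be a random function, where $\beta\ge1$. Suppose that $K_1,K_2\ge1$ and that every $m:V\to\mathbb R$ satisfies*
$$\delta_m(\Lambda)\le K_1|\delta_m(\nu)|+K_2\,\mathbb E|(T_m\phi)_-|_2. \tag{3}$$
*Put $a=\min\{1,\sqrt{r/D}\}$. Then there is an $r$-layer with $\|Y\|_\infty\le\beta$ and $\operatorname{rank}Z\le D+1$ such that*
$$\mathcal E_k\ge c\,(K_1/a+K_2)^{-2}\qquad\text{for all }k\le|\Lambda|/4.$$

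*Proof.* Index the neurons by $V$, so that each row of $Y$ is a function $y:V\to\mathbb R$. Repeat rows so that a uniformly random row has each of the following types with probability $1/5$. All signs are uniform.

1. $y=\pm1$.
2. $y=1/2$.
3. $y=\pm a\chi_\xi$, with $\xi\sim\nu$.
4. $y=-(1\pm\chi_\xi)/2$, with $\xi$ uniform in $\Lambda$.
5. $y=-\tau_w\phi$, where $\tau_w\phi=\phi(\cdot+w)$ and $w$ is uniform in $V$.

Take $X=[\,Y\ \ \mathbf 1\,]$ and $W=\binom I0$.

Rows of types 4 and 5 have zero activations, and rows of type 3 have activations $a/2\pm a\chi_\xi/2$. Thus $Z=Z'+Z''$, where $Z'$ has constant rows and $|Z'|_2\le1/\sqrt5$, while $Z''$ has rank at most $D$ and $|Z''|_2\le a/2$. It follows that $\operatorname{rank}Z\le D+1$ and
$$|Z|_*\le1/\sqrt5+a\sqrt D/2\le\sqrt r.$$
Also $\|Z\|_\infty=1$, so this is an $r$-layer.

A matrix $M$ of rank at most $k$ acts on rows by $y\mapsto Py+b$, with $\operatorname{rank}P\le k$. Write $\mathcal E(M)=\varepsilon^2$.

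**Step I: removing the bias.** Define
$$e=|\rho(P1+b)-1|+2\,|\rho(\tfrac12P1+b)-\tfrac12|.$$
Types 1 and 2 give $|e|_2\lesssim\varepsilon$. At a neuron where both arguments of $\rho$ are positive, $|b|\le e$. At every other neuron, $e\ge1$. Set the output of $P$ to zero at the latter neurons, and delete $b$. The rank of $P$ does not increase, and each absolute error increases by at most $e$. Hence, conditionally on each type,
$$\mathbb E|\rho(Py)-\rho(y)|_2^2\lesssim\varepsilon^2.$$

**Step II: passing to a multiplier.** Put $m(\xi)=\langle P\chi_\xi,\chi_\xi\rangle$. Since $x=\rho(x)-\rho(-x)$, types 1 and 3 give
$$|P1-1|_2\lesssim\varepsilon,\qquad \mathbb E_{\xi\sim\nu}|P\chi_\xi-\chi_\xi|_2\lesssim\varepsilon/a.$$
Therefore $|m(0)-1|\lesssim\varepsilon$ and $|\delta_m(\nu)|\lesssim\varepsilon/a$. Orthogonality of characters gives $T_m=\mathbb E_w\tau_wP\tau_w$. By convexity and type 5,
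$$\mathbb E|(T_m\phi)_-|_2\le\mathbb E|\rho(-P\tau_w\phi)|_2\lesssim\varepsilon. \tag{4}$$
Now (3) yields $\delta_m(\Lambda)\lesssim(K_1/a+K_2)\varepsilon$.

**Step III: using the rank.** By (2) and type 4,
$$\big(\mathbb E_{\xi\in\Lambda}|P\chi_\xi|_2^2\big)^{1/2}\le1+C\varepsilon.$$
So the matrix $(\langle P\chi_\xi,\chi_\eta\rangle)_{\xi,\eta\in\Lambda}$ has Frobenius norm at most $(1+C\varepsilon)\sqrt{|\Lambda|}$. Its rank is at most $k$, so its trace is at most $\sqrt k$ times this norm. For $k\le|\Lambda|/4$ we obtain $\mathbb E_{\xi\in\Lambda}m(\xi)\le\frac12+C\varepsilon$, and hence $\delta_m(\Lambda)\ge\frac12-C\varepsilon$. Comparing with Step II proves the lemma. ∎

To verify (3), we use a Poincaré inequality on a subspace of $V$. Its error term depends only on the size of that subspace.

**Lemma 3.3** (Local Poincaré Inequality). *Let $U$ be a coordinate space over $\mathbb F_2$ with $N$ elements. Let $\pi$ be a distribution on $U$ with $\mathbb P_{B\sim\pi}(u\cdot B=1)\ge g>0$ for all $u\ne0$. For a linear map $\sigma:U\to V$, let $\phi_{\sigma,u}$ be the indicator of $\{v:\sigma^\top v=u\}$. Then, for every $m$ and every $B_0\in U$,*
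$$\delta_m(\sigma B_0)\le\frac1g\,\mathbb E_{B\sim\pi}\delta_m(\sigma B)+\frac{2N}g\,\mathbb E_{u\in U}|(T_m\phi_{\sigma,u})_-|_2.$$

*Proof.* Put $\mu(u)=N^{-1}\sum_B(-1)^{u\cdot B}m(\sigma B)$. Fourier inversion gives $\delta_m(\sigma B)=2\sum_u\mu(u)\mathbf 1_{u\cdot B=1}$. Therefore
$$\delta_m(\sigma B_0)-\frac1g\mathbb E_\pi\delta_m(\sigma B)=2\sum_u\mu(u)\Big[\mathbf 1_{u\cdot B_0=1}-\frac1g\mathbb P_\pi(u\cdot B=1)\Big]\le\frac2g\sum_u\mu(u)_-,$$
because every bracket lies in $[-1/g,0]$.

Since $\phi_{\sigma,u}=N^{-1}\sum_B(-1)^{u\cdot B}\chi_{\sigma B}$, we have $T_m\phi_{\sigma,u}(v)=\mu(u+\sigma^\top v)$. Thus $\sum_u\mu(u)_-=N\,\mathbb E_u|(T_m\phi_{\sigma,u})_-|_1$, and $|\cdot|_1\le|\cdot|_2$ finishes the proof. ∎

### 3.2. Optimality of merging

**Theorem 3.4** (First Lower Bound). *Let $r\ge1$, $k\ge2$ and $t=\log_2(4k)$.*

*(a) There is an $r$-layer with $\mathcal E_k\ge c\min\{1,r/t\}$.*

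*(b) If $k$ exceeds an absolute constant, there is a bounded $r$-layer with*
$$\mathcal E_k\ge\min\{1,r/t\}\;t^{-C/\log\log t}.$$

*Proof.* For every $n$ there is a list $\Gamma$ of $6n$ vectors in $\mathbb F_2^n$ such that
$$\mathbb P_{\gamma\in\Gamma}(u\cdot\gamma=1)\ge1/4\qquad\text{for all }u\ne0. \tag{5}$$
Indeed, by Hoeffding's inequality a random list fails for a given $u$ with probability at most $e^{-3n/4}<2^{-n}$.

**(a)** Take $n=\lceil t\rceil$ and $U=V=\Lambda=\mathbb F_2^n$. Let $\sigma$ be the identity, let $\nu=\pi$ be uniform on $\Gamma$, and let $\phi=2^n\phi_{\sigma,u}$ with $u$ uniform. Lemma 3.3 gives (3) with $K_1=4$ and $K_2=8$. Apply Lemma 3.2 with $D=6n$.

**(b)** Part (a) used pre-activations of size $|V|$. To avoid them, we reach the uniform distribution on $V$ through several applications of Lemma 3.3 with a much smaller $U$.

Let $n=\lceil(\log t)^{1/3}\rceil\ge2$, and let $\ell$ be the least integer with $n^\ell\ge t$. Set $V_i=(\mathbb F_2^n)^{\otimes i}$, with $V_0=\mathbb F_2$, and take $\Lambda=V=V_\ell$. Then $|\Lambda|\ge4k$. For $0\le i\le\ell$, let $\nu_i$ be the law of
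$$\xi\otimes\gamma_{i+1}\otimes\cdots\otimes\gamma_\ell,$$
where $\xi$ is uniform in $V_i$, each $\gamma_j$ is uniform in $\Gamma$, and all are independent. Then $\nu_\ell$ is uniform on $V$, while $\nu=\nu_0$ is supported on at most $D=(6n)^\ell+1\le2\cdot6^\ell nt$ points.

Let $U=\mathbb F_2^{n\times n}$, so that $N=2^{n^2}$. Let $\pi$ be the law of $x\gamma^\top$, where $x$ is uniform in $\mathbb F_2^n\setminus\{0\}$ and $\gamma$ is uniform in $\Gamma$. For a nonzero matrix $u$, applying (5) to a nonzero row shows that $u\gamma\ne0$ with probability at least $1/4$. In that case $x^\top u\gamma=1$ with probability at least $1/2$. So we may take $g=1/8$.

For $i<\ell$, choose independent uniform $\xi_1,\dots,\xi_n\in V_i$ and $\gamma_{i+2},\dots,\gamma_\ell\in\Gamma$. With $\mathbf e_1,\dots,\mathbf e_n$ the standard basis, define
$$\sigma_i(B)=\sum_{j,j'}B_{jj'}\;\xi_j\otimes \mathbf e_{j'}\otimes\gamma_{i+2}\otimes\cdots\otimes\gamma_\ell.$$
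Since $\sum_j\xi_j\otimes \mathbf e_j$ is uniform in $V_{i+1}$, the law of $\sigma_i(I)$ is $\nu_{i+1}$. Since $\sum_jx_j\xi_j$ is uniform in $V_i$ for every $x\ne0$, the law of $\sigma_i(B)$ with $B\sim\pi$ is $\nu_i$. Averaging Lemma 3.3 over $\sigma_i$ gives
$$\delta_m(\nu_{i+1})\le8\,\delta_m(\nu_i)+16N\,\mathbb E|(T_m\phi_{\sigma_i,u})_-|_2.$$

Let $\phi=\phi_{\sigma_i,u}$, with $i\in\{0,\dots,\ell-1\}$ and $u\in U$ uniform. This function takes values in $\{0,1\}$. Iterating the last inequality proves (3) with $K_1=8^\ell$ and $K_2=2N\ell\,8^\ell$. Lemma 3.2, with $\beta=1$, now gives a bounded $r$-layer with
$$\mathcal E_k\gtrsim\frac{\min\{1,r/t\}}{384^\ell\,n\,\ell^2N^2}.$$
Finally, $\ell\le1+3\log t/\log\log t$ and $\log N\lesssim(\log t)^{2/3}$. ∎

**Remark 3.5.** The activations in (b) have exact rank at most $D+1\le(\log k)^{1+o(1)}$. Taking $r=D+1$ shows that even activations of exact rank at most $r$ can require weights of rank $\exp(r^{1-o(1)})$ to reach an error of size $r^{-o(1)}$.

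## 4. Guarantees Under a Light Tail Assumption

We now fix the accuracy and let $r$ grow. Given an SVD of $Y$, let $\Pi_k$ project onto the first $k$ right singular vectors, with $\Pi_k=I$ for $k\ge d_2$. The matrix $W\Pi_k$ minimizes the linear reconstruction error at rank $k$, and its pre-activations are $Y_k=Y\Pi_k$.

**Definition 4.1.** For $\kappa\ge1$, a layer is *$\kappa$-light* if $Y$ has an SVD with $|Y_k|_p\le\kappa\sqrt p$ for all $k\ge1$ and $p\ge2$.

This is a sub-Gaussian counterpart of the entrywise bound that [23] places on its low-rank model. A bounded layer is $\kappa$-light if its inputs satisfy $|Xw|_p\le\kappa\sqrt p\,|Xw|_2$ for all $w$ and $p\ge2$. Indeed, each column of $Y_k$ lies in the column span of $X$ and is an orthogonal projection of a column of $Y$.

**Theorem 4.2** (Tapering Theorem). *There is an absolute constant $C_0$ with the following property. Consider a $\kappa$-light $r$-layer with $|Y|_2\le1$. For an integer $J\ge1$, put $q=\lceil C_0\kappa^2J^4\rceil$ and $k_j=(2r)^{(2q)^j}$. Then*
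$$\hat M=\frac2{J(J+1)}\sum_{j=1}^Jj\,W\Pi_{k_j}$$
*has rank at most $k_J$ and satisfies $\mathcal E(\hat M)\le5/J^2$.*

*Proof.* The rank bound holds because the projections are nested. For the error, consider
$$F(L)=\tfrac12|\rho(L)|_2^2-\langle Z,L\rangle+\tfrac12|Z|_2^2=\tfrac12|\rho(L)-Z|_2^2+\langle Z,\rho(-L)\rangle.$$
The first expression shows that $F$ is convex, with $1$-Lipschitz gradient $\rho(L)-Z$. The second shows that $F(Y)=0$ and $|\rho(L)-Z|_2^2\le2F(L)$.

Let $A_j=j(j+1)/2$ and $L_0=0$. For $j\ge1$, put $\theta_j=j/A_j$ and
$$Q_j=(1-\theta_j)L_{j-1}+\theta_jY_{k_{j-1}},\qquad L_j=(1-\theta_j)L_{j-1}+\theta_jY_{k_j},\qquad G_j=\rho(Q_j)-Z.$$
Then $L_J=X\hat M$.

**Step I: $G_j$ is nearly orthogonal to $Y-Y_{k_j}$.** The matrix $Q_j$ is a convex combination of $Y_{k_0},\dots,Y_{k_{j-1}}$. It therefore has rank at most $k_{j-1}$ and satisfies $|Q_j|_2\le1$ and $|Q_j|_p\le\kappa\sqrt p$. Lemma A.1 gives a matrix $R_j$ of rank at most $(k_{j-1}+1)^q$ with $|\rho(Q_j)-R_j|_2\le C\kappa/\sqrt q$. For large $C_0$, this implies $|R_j|_2\le2$.

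We have $|Y-Y_{k_j}|_2\le1$ and $s_1(Y-Y_{k_j})\le k_j^{-1/2}$. Using $k_j=k_{j-1}^{2q}$ and $k_{j-1}\ge2r$, we get
$$\begin{aligned}|\langle G_j,Y_{k_j}-Y\rangle|&\le\frac{C\kappa}{\sqrt q}+\frac{|R_j|_*+|Z|_*}{\sqrt{k_j}}\le\frac{C\kappa}{\sqrt q}+3\Big(\frac{k_{j-1}+1}{k_{j-1}^2}\Big)^{q/2}\\&\le\frac{C\kappa}{\sqrt q}+3\Big(\frac34\Big)^{q/2}\le\frac1{2J^2},\end{aligned} \tag{6}$$
provided $C_0$ is large enough.

**Step II: summing over the scales.** Smoothness of $F$ gives
$$F(L_j)\le F(Q_j)+\langle G_j,L_j-Q_j\rangle+\tfrac12\theta_j^2|Y_{k_j}-Y_{k_{j-1}}|_2^2.$$
Write
$$L_j-Q_j=(1-\theta_j)(L_{j-1}-Q_j)+\theta_j(Y-Q_j)+\theta_j(Y_{k_j}-Y).$$
By convexity, $F(Q_j)+\langle G_j,L-Q_j\rangle\le F(L)$. Apply this with $L=L_{j-1}$ and with $L=Y$, and use (6) for the third term. Since $A_j(1-\theta_j)=A_{j-1}$ and $A_j\theta_j^2\le2$, we obtain
$$A_jF(L_j)\le A_{j-1}F(L_{j-1})+\frac j{2J^2}+|Y_{k_j}-Y_{k_{j-1}}|_2^2.$$
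The last terms sum to at most $|Y|_2^2\le1$. Hence $\mathcal E(\hat M)\le2F(L_J)\le J^{-2}+2/A_J\le5/J^2$. ∎

### 4.1. Optimality of tapering

Each of the $J$ steps above raises the rank to a power. The next theorem shows that nearly this many such steps are needed, whatever the method. Its proof is in Appendix B.

**Theorem 4.3** (Second Lower Bound). *For every sufficiently large integer $J$ and every $r\ge r_0(J)$, there is a bounded $5J$-light $r$-layer with $\operatorname{rank}Z\le r$ such that, for all $k\le r^{\exp(cJ/\log J)}$:*

*(a) $\mathcal E_k\ge c/J^2$;*

*(b) $\mathcal E(W\Pi_k)\ge c/J$, for every choice of SVD of $Y$.*

Theorems 1.2 and 1.3 follow by taking $J\asymp1/\varepsilon$. Applying Theorem 4.2 to this layer with $\lfloor c'J/\log^2J\rfloor$ scales, for a small constant $c'$, gives error $O(\log^4J/J^2)$ within the same rank budget.

## 5. Future Work

*Removing the Light Tail Assumption.* Is there, for each $\varepsilon$, an exponent $C(\varepsilon)$ such that rank $(2r)^{C(\varepsilon)}$ suffices for every bounded $r$-layer? Our proof uses light tails only to approximate $\rho(Q_j)$ by a matrix of polynomially larger rank.

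*The Exact Bounded Rate.* For fixed $r$, it remains to decide whether the worst-case error over bounded $r$-layers is $o(1/\log k)$.

*Trained Networks.* In our hard layers, some inputs switch off every neuron. It would be useful to find verifiable conditions on activation patterns that restore a polynomial rate in $k$.

## Appendix A. A Lemma for Theorem 4.2

We use two classical facts [5]. By Jackson's theorem, a $1$-Lipschitz function on $[-B,B]$ is uniformly within $CB/q$ of a polynomial of degree at most $q$. By Chebyshev's growth bound, a polynomial of degree at most $q$ that is bounded by $1$ on $[-B,B]$ is bounded by $(2|x|/B)^q$ for $|x|\ge B$.

**Lemma A.1.** *Suppose that $\operatorname{rank}Q\le k$ and $|Q|_p\le\kappa\sqrt p$ for all $p\ge2$. For each integer $q\ge1$, there is a matrix $R$ of rank at most $(k+1)^q$ with $|\rho(Q)-R|_2\le C\kappa/\sqrt q$.*

*Proof.* Let $B=6\kappa\sqrt q$, and let $\psi$ be Jackson's approximation to $\rho$ on $[-B,B]$. Then $|\psi|\le CB$ on that interval, so for all real $x$,
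$$|\psi(x)-\rho(x)|\le CB/q+CB(2|x|/B)^q.$$
Let $R=\psi(Q)$, applied entrywise. Since $2|Q|_{2q}/B\le1/2$,
$$|R-\rho(Q)|_2\le CB(1/q+2^{-q})\lesssim\kappa/\sqrt q.$$
The $i$-th entrywise power of $Q$ has rank at most $k^i$, and $\sum_{i\le q}k^i\le(k+1)^q$. ∎

## Appendix B. Proof of Theorem 4.3

We apply Lemma 3.2 with frequencies that are matrices over $\mathbb F_2$, and force the average of $m$ to change slowly with their rank.

Let $h$ be the least integer with $2^h\ge4J$, and put $\omega=2^{-h}$. Define $t_0=h$ and $t_{j+1}=t_j+\lfloor t_j/h\rfloor$. Then
$$t_J\ge h\Big(1+\frac1{2h}\Big)^J\ge h\,e^{J/(4h)}.$$
Let $n=\lfloor(\log_2r)/(2h)\rfloor$. For $r\ge r_0(J)$, we have $n\ge2t_J$ and $n\ge(\log_2r)/(4h)$.

Take $V=\mathbb F_2^{n\times n}$, and let $\Lambda_j$ be the set of matrices of rank $t_j$. Let $\nu$ be uniform on $\Lambda_0$, and let $\Lambda=\Lambda_J$. Counting factorizations gives $D=|\Lambda_0|<2^{2nh}\le r$, so $a=1$ and $D+1\le r$. Counting block matrices $\left(\begin{smallmatrix}I&B\\A&AB\end{smallmatrix}\right)$ gives, for large $J$,
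$$|\Lambda|\ge2^{2t_J(n-t_J)}\ge2^{nt_J}\ge r^{t_J/(4h)}\ge4r^{\exp(cJ/\log J)}. \tag{7}$$

**Step I: the test functions.** Fix $0\le j<J$ and put $b=\lfloor t_j/h\rfloor$. For $x,x'\in\mathbb F_2^h$, let $B(x,x')\in V$ be block diagonal. Its blocks are $b$ copies of
$$\begin{pmatrix}I_h&x'\\x^\top&0\end{pmatrix},$$
an identity block of size $t_j-bh$, and a zero block. By the Schur complement formula, $B(x,x')$ has rank $t_j$ if $x\cdot x'=0$ and rank $t_{j+1}$ otherwise.

Choose independent uniform $H,H'\in\mathrm{GL}_n(\mathbb F_2)$, and put $\sigma(x,x')=HB(x,x')H'$. The map $\sigma$ is affine and injective. Each $\sigma(x,x')$ is uniform in $\Lambda_j$ or $\Lambda_{j+1}$, according to the value of $x\cdot x'$. Define
$$f=\omega\sum_{x,x'}(-1)^{x\cdot x'}\chi_{\sigma(x,x')},\qquad S=\omega\sum_{x,x'}\chi_{\sigma(x,x')}.$$

Since $\sigma$ is affine, for each $v$ there are $u,u'\in\mathbb F_2^h$ such that
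$$\chi_{\sigma(x,x')}(v)=\chi_{\sigma(0,0)}(v)\,(-1)^{x\cdot u+x'\cdot u'}.$$
Summing first over $x$ shows that $|f(v)|=1$ and $|S(v)|\in\{0,1/\omega\}$. Injectivity of $\sigma$ gives $|S|_2=1$, and hence $|S|_1=\omega$.

Let $\phi_j=(1\pm f)/2$ with a uniform sign, and let $\phi=\phi_j$ with $j$ uniform. These functions take values in $\{0,1\}$.

**Step II: the multiplier inequality.** Fix $m$, and write $\delta_j=\delta_m(\Lambda_j)$ and $e_j=\mathbb E|(T_m\phi_j)_-|_2$. The proportion of pairs with $x\cdot x'=0$ is $(1+\omega)/2$. Therefore
$$\mathbb E\langle T_mf,S\rangle=\frac{1+\omega}2\big(m(0)-\delta_j\big)-\frac{1-\omega}2\big(m(0)-\delta_{j+1}\big).$$
On the other hand, (2) and the Cauchy–Schwarz inequality give
$$\mathbb E\langle T_mf,S\rangle\le\mathbb E\langle|T_mf|,|S|\rangle\le\omega\,m(0)+4e_j.$$
The terms involving $m(0)$ cancel, leaving
$$(1-\omega)\,\delta_{j+1}\le(1+\omega)\,\delta_j+8e_j. \tag{8}$$
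Since $\omega\le1/(4J)$, we have $\big(\frac{1+\omega}{1-\omega}\big)^J\le3$. Iterating (8) proves (3) with $K_1=3$ and $K_2=32J$. By (7), Lemma 3.2 gives a bounded $r$-layer with $\operatorname{rank}Z\le r$ that satisfies (a).

**Step III: light tails.** The row distribution in Lemma 3.2 is translation invariant, so the characters form a basis of right singular vectors of $Y$. For this SVD, each row of $Y_k$ is a partial Fourier sum of a row of $Y$. The absolute Fourier coefficients of any row sum to at most $(1+2^h)/2\le5J$. Thus $\|Y_k\|_\infty\le5J$ for all $k$, and the layer is $5J$-light.

**Step IV: truncation.** The squared normalized singular value belonging to $\chi_\xi$ is $\mathbb E_y\langle y,\chi_\xi\rangle^2$. By construction it is constant on each $\Lambda_j$. Its sum over $\Lambda_j$ is at most $1$, and is at least $c/J$ because of the rows of type 5. The two counts above give
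$$2^{2t_j(n-t_j)}\le|\Lambda_j|\le2^{2t_jn}.$$
So, after increasing $r_0(J)$, these singular values decrease strictly with $j$.

Let $P=\Pi_k$ come from any SVD, with $k\le|\Lambda|/4$. Put $m(\xi)=\langle P\chi_\xi,\chi_\xi\rangle\in[0,1]$, and let $m_j$ be its average over $\Lambda_j$. The sequence $(m_j)$ is nonincreasing, and at most one of its terms lies outside $\{0,1\}$. Also $m_J\le\operatorname{tr}P/|\Lambda|\le1/4$.

If $m_0<3/4$, the rows of type 3 give $\mathcal E(W\Pi_k)\ge c$, as in Step II of Lemma 3.2. Otherwise some $j$ satisfies $\delta_{j+1}-\delta_j=m_j-m_{j+1}\ge1/4$. Then (8) gives $1/4\le2\omega+8e_j$, so $e_j\ge1/64$ for $J\ge4$. The rows of type 5 built from $\phi_j$ have probability $1/(5J)$. By the first inequality in (4), applied to $\phi_j$, their mean square error is at least $e_j^2$. Hence $\mathcal E(W\Pi_k)\ge c/J$, which proves (b). ∎
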